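# State Observation of Synchronous Generators Through Arbitrary Network Transients: The Case of Nonnegative Field Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for generator observers based on Phasor Measurement Units (PMUs) usually require rich signals or a restricted operating region. Neither can be guaranteed during a disturbance. We show that, for the fourth order flux-decay model without transient saliency and with $X_d\ge X_q$, these requirements can be replaced by two signs: a positive field flux and a nonnegative field voltage (bounded away from zero if $X_d=X_q$). The terminal voltage may be any bounded signal for which the internal voltage does not vanish. The key is an exact formula for the distance between two trajectories with the same PMU record. It yields two exponential observers for the rotor angle and the internal voltages. The first uses exact measurements, including the field voltage, and assumes that the quadrature axis is the faster one. It needs positive flux *only at the initial time*. The second measures *neither input*, is of first order after a finite initialization, and tolerates small noise. It requires known signal bounds, including a positive lower bound on the flux. Counterexamples show that the sign conditions cannot be dropped. The detectability result is extended to machines with direct-axis dampers. For a generating machine with positive flux and any number of rotor circuits, we give an observer that converges whenever some estimator based on the phasors and the quadrature-axis model converges uniformly near the true trajectory.

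## I. Introduction

Operators and protection schemes need the state of a generator most during faults, large swings and loss of field. PMUs sample fast enough to follow these events, and dynamic state estimation has therefore become a central topic in power systems [5]. Most algorithms are variants of the Kalman filter, some of which allow unknown inputs [6], and they are assessed mainly by simulation. The question addressed here is whether convergence can be guaranteed *whatever the network does*.

For the third order model the rotor angle is an algebraic function of the PMU data [2]. Bobtsov *et al.* [1] showed that this fails for the fourth order model. They rewrote its electrical part as a linear time-varying system with measured norm, and proved convergence of a parameter estimation-based observer when a determinant $\Delta$ is not square integrable.

The sequel [3] allows saliency and stator losses. Its two observers need the mechanical power and the mechanical parameters, and integrate the swing equation in open loop. One assumes interval excitation, and the other takes the argument of a filtered vector, which must not vanish. The algebraic observers of [4] handle polynomial outputs when a lifted linear system is observable; see also [10]. For the generator this fails, for example, whenever the active power is identically zero. Error bounds based on Lipschitz constants are given in [7], and local observability tests in [8]. The idea of computing the internal states directly from terminal quantities appears in [9].

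This paper uses a piece of information that these analyses leave aside, namely the *sign* of the field voltage. The term that can amplify the estimation error on the quadrature axis is exactly the term that builds up flux on the direct axis. A nonnegative field voltage cannot remove that flux, and the flux is bounded, so the amplification cannot persist. For the model of [1] with $X_d\ge X_q$ and nonnegative field voltage, this gives two results.

- If the field voltage is measured, the quadrature axis is the faster one and the flux is *initially* positive, then all trajectories with nonnegative initial flux that fit the exact data satisfy one explicit error bound (Proposition 1). Pole slips and later flux reversals are allowed.
- If both inputs are unknown and the flux stays above a known positive level, a scalar observer converges uniformly and tolerates small noise (Proposition 2). No sign is imposed on the active or reactive power.

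Convergence is exponential if $X_d>X_q$ or the field voltage is bounded away from zero. To the best of our knowledge, these are the first guarantees for this model that hold for all such trajectories.

Section III shows that the sign conditions are needed. Section VI treats higher order models. There the sign conditions alone do not always suffice, and for generating machines we give a necessary and sufficient condition on the trajectory.

As in [1], [2], we study one generator. Since its terminal voltage is arbitrary, the results apply to each machine of a multimachine system.

## II. Mathematical Model and Problem Formulation

We consider the model of [1],

$$
\begin{aligned}
\dot x_1&=x_2,\\
\dot x_2&=-a_0x_2+b_0(u_1-P_t),\\
\dot x_3&=-a_2x_3+b_2V_t\sin(x_1-\theta_t),\\
\dot x_4&=-a_1x_4+b_1V_t\cos(x_1-\theta_t)+c_1u_2 .
\end{aligned}\tag{1}
$$

The state $x=\mathrm{col}(\delta,\omega,E_d',E_q')$ contains the rotor angle, the speed and the internal voltages. We call $x_4$ the *flux*, as it is proportional to the field flux linkage. The inputs are the mechanical power $u_1$ and the field voltage $u_2$. The constants $a_0,b_0$ are positive, and

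$$
a_1=\frac{X_d}{T_{d0}'X'},\quad b_1=\frac{X_d-X'}{T_{d0}'X'},\quad c_1=\frac1{T_{d0}'},\quad
a_2=\frac{X_q}{T_{q0}'X'},\quad b_2=\frac{X_q-X'}{T_{q0}'X'},
$$

where $X'<\min\{X_d,X_q\}$ is the transient reactance common to both axes.

The PMU measures the phasors $\mathbf V=V_te^{j\theta_t}$ and $\mathbf I$, and hence the active and reactive powers $P_t$ and $Q_t$. The output equations of [1] follow from the stator equation

$$
\mathbf E:=\mathbf V+jX'\mathbf I=(x_4-jx_3)e^{jx_1}.\tag{2}
$$

Throughout, $\mathbf V$ and $u$ are bounded and piecewise continuous, and

$$
0<r(t):=|\mathbf E(t)|\le R
$$

for some constant $R$. Boundedness and nonvanishing of $r$ are also used in [1]. Differential equations hold almost everywhere, and angle differences are measured on the circle.

Two combinations of the parameters govern the analysis:

$$
\rho:=\frac{b_2}{b_1}=\frac{T_{d0}'(X_q-X')}{T_{q0}'(X_d-X')},\qquad
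\lambda:=a_2-\rho a_1=\frac{X_d-X_q}{T_{q0}'(X_d-X')}.\tag{3}
$$

**Assumption 1.** The electrical parameters are known, $X_d\ge X_q$, and $u_2(t)\ge0$ for all $t$.

**Problem Formulation.** Under Assumption 1, design a finite-dimensional observer such that the errors $\tilde x_i:=\hat x_i-x_i$, $i=1,3,4$, converge to zero, with no richness condition on the measured signals.

**Remark 1.** The observers below do not use the swing equation. If $u_1,a_0,b_0$ are known, a copy of the second equation of (1) estimates the speed with error $e^{-a_0t}\tilde x_2(0)$. As in [1], we concentrate on the other three states.

**Remark 2.** The condition $u_2\ge0$ is natural for exciters with a diode output stage, including brushless ones, whose field voltage is hard to measure. It allows a short-circuited field, but excludes negative field forcing. Proposition 1 also needs $\rho>1$, which is what we mean by the quadrature axis being faster. In the single machine example of [1], $\rho\approx29$, $\lambda$ is zero up to rounding, $u_2=0.1$ and $x_4(0)=0.3$.

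## III. Excitation and Detectability: Fundamental Limitations

We first recall the reparameterization of [1]. Define $w:=\mathrm{col}(x_3,x_4)$ and the measured real signals $p,q$ by

$$
p-jq:=\mathbf V/\mathbf E .
$$

Note that $q=X'P_t/r^2$.

**Lemma 1** ([1, Lemma 2]). The last two equations of (1), together with (2), are equivalent to

$$
\dot w=A(t)w+\begin{bmatrix}0\\c_1u_2\end{bmatrix},\qquad
A:=\begin{bmatrix}-a_2+b_2p&b_2q\\-b_1q&-a_1+b_1p\end{bmatrix},\tag{4}
$$

$$
|w|=r,\qquad x_1=\arg\big[\mathbf E\,(x_4+jx_3)\big].\tag{5}
$$

*Proof.* Equation (5) restates (2). Multiplying $\mathbf V=(p-jq)\mathbf E$ by $e^{-jx_1}$ gives $V_t\sin(x_1-\theta_t)=px_3+qx_4$ and $V_t\cos(x_1-\theta_t)=px_4-qx_3$. ∎

The next lemma does not use Assumption 1. It shows that the hypothesis of [1] fails in ordinary operation, and it limits what any observer can achieve.

**Lemma 2.**

**C1** If $Q_t(t)\ge0$ for all $t$, the signal $\Delta$ of [1, Proposition 2] belongs to $\mathcal L_2$.

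**C2** Let the constants $x_4^*\ne0$ and $u_2$ satisfy

$$
\lambda x_4^*+\rho c_1u_2=0.\tag{6}
$$

For each $x_3^*\neq0$, system (1) has two equilibria with $w=\mathrm{col}(\pm x_3^*,x_4^*)$ that have the same inputs and the same phasors.

**C3** Let $\lambda>0$ and let $u_2>0$ be constant. For every $\nu>0$ there are two trajectories with a common initial state and $x_4(0)>0$, whose phasors differ by at most $\nu$ at all times, and whose values of $x_3$ differ by $2$ for all large $t$. Their bounds do not depend on $\nu$.

*Proof.* For **C1**, equation (2) gives $r^2(1-p)=X'^2|\mathbf I|^2+X'Q_t$. Hence $p\le1<a_i/b_i$ for $i=1,2$. Along $\dot w=Aw$,

$$
\frac12\frac{d}{dt}\Big(\frac{x_3^2}{b_2}+\frac{x_4^2}{b_1}\Big)=\Big(p-\frac{a_2}{b_2}\Big)x_3^2+\Big(p-\frac{a_1}{b_1}\Big)x_4^2 .
$$

So the transition matrix $\Phi$ of $A$ decays exponentially, and all solutions $\xi$ of (4) are bounded. Each entry of the regressor in [1] is a sum of products of an entry of $\Phi$ with an entry of $\Phi$ or $\xi$. Since $\Delta$ is a determinant of stably filtered regressors, it decays exponentially.

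For **C2**, take $\mathbf E=|w|$ and $\mathbf V=(a_2/b_2)\mathbf E$. Then $P_t=0$ and $A=\mathrm{diag}(0,\lambda/\rho)$, so both points are equilibria of (4). Define $x_1$ by (5), and take $x_2=u_1=0$.

For **C3**, note that any smooth curve $w(t)\ne0$ solves (4) for a unique pair $(p,q)$. It becomes a trajectory of (1) on setting $\mathbf E=|w|$ and $\mathbf V=(p-jq)\mathbf E$, with $x_1$ given by (5) and $u_1$ by the swing equation.

Choose such a curve that starts at $\mathrm{col}(0,1)$ and comes to rest before $t=1$ at $\mathrm{col}(0,x_4^*)$, where $x_4^*<0$ solves (6). Continue it in the two ways

$$
w^\pm(t)=\mathrm{col}\big(\pm\phi(\eta(t-1)),\,x_4^*\big),\qquad t\ge1,
$$

where $\phi$ is a smooth step from $0$ to $1$. The two curves have equal norm and move at speed $O(\eta)$ along the equilibria of **C2**. Both therefore have $(p,q)=(a_2/b_2,0)+O(\eta)$ for $t\ge1$. It remains to take $\eta$ small. ∎

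**Remark 3.** Equation (6) can be solved with any one of $\lambda$, $x_4^*$, $u_2$ negative and the other two positive. It also holds when $\lambda=u_2=0$. Thus none of our three sign conditions can be dropped, even if both inputs are measured. Claim **C3** shows that, for $X_d>X_q$, uniform robustness to noise is impossible once flux reversal is allowed.

## IV. An Invariant of the Electrical Dynamics

Consider two solutions $w,\bar w$ of (4) on $[0,T]$ with the same phasors, so that $|w|=|\bar w|=r$. Their field voltages $u_2,\bar u_2$ are integrable, and may differ and have any sign. Let $x_1,\bar x_1$ be the angles given by (5), and put

$$
d=\mathrm{col}(d_3,d_4):=\bar w-w,\qquad m=\mathrm{col}(m_3,m_4):=\tfrac12(\bar w+w).
$$

**Lemma 3.**

**C1** If $m_4>0$ on $[0,T]$, then on this interval

$$
\frac{d_3(t)}{m_4(t)^\rho}=\frac{d_3(0)}{m_4(0)^\rho}\exp\Big(-\lambda t-\rho c_1\int_0^t\frac{u_2+\bar u_2}{2m_4}\,ds\Big),\tag{7}
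$$

$$
\tan\frac{|\bar x_1-x_1|}{2}=\frac{|d|}{2|m|}=\frac{|d_3|}{2m_4}.\tag{8}
$$

**C2** Suppose that Assumption 1 holds, $\rho>1$, $\bar u_2=u_2$ and $m_4(0)>0$. Then either $\bar w\equiv w$, or $m_4>0$ on $[0,T]$. In both cases

$$
\tan\frac{|\bar x_1(t)-x_1(t)|}{2}\le\Big(\frac{R}{m_4(0)}\Big)^{\rho}\exp\Big(-\lambda t-\frac{\rho c_1}{R}\int_0^tu_2\,ds\Big).\tag{9}
$$

*Proof.* Equality of the norms gives $d^\top m=0$, that is,

$$
d_4=-d_3m_3/m_4 .
$$

By (5), $|\bar x_1-x_1|$ is the angle between $w$ and $\bar w$. These two facts prove (8).

Set $\sigma:=p-qm_3/m_4$. Subtracting the first rows of the two copies of (4), and averaging their second rows, gives

$$
\dot d_3=(-a_2+b_2\sigma)d_3,\qquad
\dot m_4=(-a_1+b_1\sigma)m_4+\tfrac{c_1}{2}(u_2+\bar u_2).\tag{10}
$$

The network enters both equations only through $\sigma$. Since $b_2=\rho b_1$, this signal cancels in

$$
\frac{d}{dt}\frac{d_3}{m_4^\rho}=-\Big(\lambda+\rho c_1\frac{u_2+\bar u_2}{2m_4}\Big)\frac{d_3}{m_4^\rho},
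$$

which proves (7).

For **C2**, suppose that $m_4$ first vanishes at $t_1\in(0,T]$. On $[0,t_1)$, equations (7) and (8) give

$$
|d(t)|\le R\,|d_3(0)|\,m_4(0)^{-\rho}\,m_4(t)^{\rho-1}.
$$

As $\rho>1$, it follows that $d(t_1)=0$. The inputs are equal, so $\dot d=Ad$, and hence $d\equiv0$. In this case (9) is trivial.

Otherwise $m_4>0$ throughout. Then (9) follows from (7) and (8), using $|d_3(0)|\le2R$ and $m_4\le R$. ∎

Taking $\bar w=w$ in the second equation of (10) gives the infinitesimal form of (7). Wherever $x_4>0$,

$$
a(t):=-a_2+b_2\Big(p-q\frac{x_3}{x_4}\Big)=\rho\frac{\dot x_4}{x_4}-\lambda-\rho c_1\frac{u_2}{x_4}.\tag{11}
$$

**Remark 4.** The function $a=-a_2+b_2V_t\cos(x_1-\theta_t)/x_4$ is the instantaneous growth rate of a small error in $x_3$. It is positive, and can be large, when a machine with little flux meets a high terminal voltage. So the error dynamics do not contract pointwise. Identity (11) shows that, under Assumption 1, the growth factor accumulated over any interval is at most the ratio of final to initial flux, raised to the power $\rho$.

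## V. Proposed State Observers

### A. Measured field voltage

By Lemma 3, it is enough to find *some* state that fits the past data and comes from a nonnegative initial flux. That state need not be unique, which is why no richness condition is required. To store the past we use the standard lifting by monomials and an information matrix, as in [4], [10], but we never invert this matrix.

Let

$$
\pi(w):=\mathrm{col}(1,x_3,x_4,x_3^2,x_3x_4,x_4^2),\qquad \varphi:=\mathrm{col}(-r^2,0,0,1,0,1).
$$

By the product rule there is a measured $6\times6$ matrix $\mathcal A(t)$, linear in $A$ and $u_2$, such that $\frac{d}{dt}\pi(\bar w)=\mathcal A\pi(\bar w)$ for every solution $\bar w$ of (4). With $\vartheta:=1+2\|\mathcal A\|$, define the dynamic extension

$$
\begin{aligned}
\dot\Omega&=-\mathcal A^\top\Omega-\Omega\mathcal A-\vartheta\Omega+\varphi\varphi^\top,&\Omega(0)&=0,\\
\dot l&=-\mathcal A^\top l-\vartheta l,&l(0)&=\mathrm{col}(0,0,1,0,0,0),
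\end{aligned}\tag{12}
$$

and the set

$$
\mathcal W(t):=\{v\in\mathbb R^2:\ |v|=r(t),\ \ \Omega(t)\pi(v)=0,\ \ l(t)^\top\pi(v)\ge0\}.\tag{13}
$$

This set is described by quadratic conditions on a circle. Finding a point in it requires only roots of polynomials of degree at most four.

**Lemma 4.**

**P1** A vector $v$ belongs to $\mathcal W(t)$ if and only if the solution of (4) with $\bar w(t)=v$ satisfies $|\bar w|=r$ on $[0,t]$ and $\bar x_4(0)\ge0$.

**P2** For all $t$, $\|\Omega(t)\|\le R^4+2$ and $|l(t)|\le1$.

*Proof.* For any solution of $\dot\varpi=\mathcal A\varpi$, differentiation and (12) give

$$
(\varpi^\top\Omega\varpi)(t)=\int_0^te^{-\int_s^t\vartheta}\,(\varphi^\top\varpi)^2(s)\,ds,\qquad
(l^\top\varpi)(t)=e^{-\int_0^t\vartheta}\,l(0)^\top\varpi(0).
$$

In particular $\Omega$ is positive semidefinite. Now take $\varpi=\pi(\bar w)$. Then $\varphi^\top\varpi=|\bar w|^2-r^2$ is continuous, and $l(0)^\top\varpi(0)=\bar x_4(0)$. This proves **P1**.

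The same identities, together with $|\varpi(s)|\le e^{\int_s^t\|\mathcal A\|}|\varpi(t)|$ and $|\varphi|^2\le R^4+2$, prove **P2**. ∎

We can now state the first main result.

**Proposition 1.** Consider (1), (2) under Assumption 1, with $\rho>1$ and $x_4(0)>0$. Suppose that the phasors and $u_2$ are measured exactly. Then $\mathcal W(t)$ is nonempty for all $t$, and the states of (12) are bounded. Choose any $\hat w(t)\in\mathcal W(t)$, and compute $\hat x_1$ from (5). For all $t\ge0$,

$$
\tan\frac{|\tilde x_1(t)|}{2}\le\Big(\frac{2R}{x_4(0)}\Big)^{\rho}\exp\Big(-\lambda t-\frac{\rho c_1}{R}\int_0^tu_2\,ds\Big),\qquad |\tilde w(t)|\le R\,|\tilde x_1(t)|.\tag{14}
$$

In particular, the errors tend to zero if $X_d>X_q$ or $u_2\notin\mathcal L_1$. They do so exponentially if $X_d>X_q$ or $\inf u_2>0$.

*Proof.* By Lemma 4, $w(t)\in\mathcal W(t)$ and the observer states are bounded. Fix $t$, and let $\bar w$ be the solution of (4) with $\bar w(t)=\hat w(t)$. By **P1**, it has norm $r$ on $[0,t]$, and $m_4(0)\ge x_4(0)/2$. The first inequality is then (9). The second holds because a chord is no longer than its arc. ∎

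**Remark 5.** The observer uses neither $R$ nor a lower bound on $x_4(0)$, and the system $\dot w=Aw$ may be unstable. Its output map is, however, discontinuous, and we claim no robustness for it. By **C3** of Lemma 2, no observer is uniformly robust in this generality.

### B. Unknown inputs and noisy measurements

We now exclude flux reversal, and stop measuring $u_2$.

**Assumption 2.** There are known constants $R,\epsilon>0$ and $u_{\max}\ge u_{\min}\ge0$ such that, for all $t$,

$$
x_4\ge\epsilon,\qquad r\le R,\qquad V_t\le R,\qquad u_{\min}\le u_2\le u_{\max}.
$$

Moreover, $\kappa:=\lambda+\rho c_1u_{\min}/(2R)>0$.

Here $\epsilon$ may be arbitrarily small, and $R,u_{\max}$ arbitrarily large. Define

$$
N(r,z):=\min_{|\tau|\le4R/\epsilon}\big(r\sqrt{1+\tau^2}-\tau z\big).\tag{15}
$$

This function is globally Lipschitz and concave in $z$. If $0<r\le R$ and $r^2-z^2\ge\epsilon^2/16$, the minimum is attained at $\tau=z/\sqrt{r^2-z^2}$, and $N=\sqrt{r^2-z^2}$. In particular $N(r,x_3)=x_4$.

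The observer is

$$
\begin{aligned}
\dot z&=(-a_2+b_2p)z+b_2qN(r,z),\\
\hat w&=\mathrm{col}\big(z,N(r,z)\big),\qquad \hat x_1=\arg\big[\mathbf E\,(\hat x_4+j\hat x_3)\big].
\end{aligned}\tag{16}
$$

Since $x_3=r\sin(x_1-\arg\mathbf E)$, this is in effect a one-dimensional observer for the angle, a design left open in [1, Section V].

To select its initial condition we test the sign of the field voltage that a solution would require. On an initial interval $[0,T]$ define

$$
\begin{aligned}
U(t)&:=N(r,z)-\int_0^t\big[(-a_1+b_1p)N(r,z)-b_1qz\big]ds,\\
D[z]&:=\sup_{0\le s\le t\le T}\big[U(s)-U(t)\big].
\end{aligned}
$$

For $z=x_3$ and exact data we have $\dot U=c_1u_2\ge0$, so $D[z]=0$. Computing $D[z]$ takes an integrator and running maxima, and no derivative of the data. We call a solution *admissible* if

$$
r^2-z^2\ge\epsilon^2/4\ \text{ on }[0,T],\qquad D[z]\le D_0.\tag{17}
$$

The second main result follows.

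**Proposition 2.** Consider (1), (2) under Assumptions 1 and 2. There are positive constants $T,D_0,\nu_0,K$ and a finite set $\mathcal Z\subset[-R,R]$, depending only on the electrical parameters and the constants in Assumption 2, with the following properties. Let (16), (17) be evaluated with phasors corrupted by piecewise continuous noise of modulus at most $\nu\le\nu_0$.

**P1** At least one solution of (16) starting in $\mathcal Z$ is admissible.

**P2** Every admissible solution starting in $\mathcal Z$ satisfies

$$
|\tilde x_1(t)|+|\tilde w(t)|\le K\big(e^{-\kappa t/2}+\nu\big),\qquad t\ge T.\tag{18}
$$

**P3** If $P_t\ge0$ on $[0,T]$, no test is needed: the solution with $z(0)=R$ satisfies (18).

*Proof.* Put $\tilde z:=z-x_3$. We write $C,C_1$ for constants that depend only on the parameters and the bounds, and not on $T$. Since $r\ge\epsilon$, small noise changes $r,p,q$ by at most $C\nu$.

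*Step 1: a uniform basin of attraction.* If $|\tilde z|\le\epsilon^2/(8R)$, then $r^2-z^2\ge\epsilon^2/2$ for the true $r$. In this range $N$ is the square root and has a uniformly bounded second derivative. Taylor's formula gives

$$
|\dot{\tilde z}-a(t)\tilde z|\le C(\tilde z^2+\nu).
$$

By (11), the function $W:=|\tilde z|/x_4^\rho$ then satisfies

$$
\dot W\le-\kappa W+C(W^2+\nu).
$$

Hence $\dot W\le-\kappa W/2+C\nu$ on a sufficiently small sublevel set of $W$, and this set is forward invariant for small $\nu$. Since $\epsilon\le x_4\le R$, there is $h>0$, independent of $T$, such that

$$
|\tilde z(T)|\le h\ \Longrightarrow\ |\tilde z(t)|\le C\big(e^{-\kappa(t-T)/2}+\nu\big),\quad t\ge T .
$$

As $N$ is Lipschitz and $|w|\ge\epsilon$, this implies (18). It remains to obtain $|\tilde z(T)|\le h$.

*Step 2: the test forces entry into the basin.* Let $\nu=0$, and let $z$ satisfy the weaker conditions

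$$
r^2-z^2\ge\epsilon^2/16\ \text{ on }[0,T],\qquad D[z]\le2D_0.\tag{19}
$$

Then $\bar w:=\mathrm{col}(z,N)$ has norm $r$ and solves (4) with $c_1\bar u_2=\dot U$. For the pair $w,\bar w$ we have $\epsilon/2\le m_4\le R$. Also $|\dot m_4|\le C$, because $\dot w,\dot r,\dot z$ are bounded and $N$ is Lipschitz.

Write $U=U^*-G$, where $U^*(t):=\max_{s\le t}U(s)$. Then $\dot U^*\ge0$, $G(0)=0$ and $0\le G\le2D_0$. Integration by parts gives

$$
\int_0^T\frac{\dot U}{m_4}\,dt\ \ge\ -\frac{G(T)}{m_4(T)}-\int_0^T\frac{G\,\dot m_4}{m_4^2}\,dt\ \ge\ -CD_0(1+T).
$$

Inserting this in (7), we obtain

$$
|\tilde z(T)|\le2R\Big(\frac{2R}{\epsilon}\Big)^{\rho}\exp\big(-\kappa T+C_1D_0(1+T)\big).\tag{20}
$$

Fix $D_0:=\kappa/(2C_1)$. Then fix $T$ so large that the right side of (20) is at most $h/2$.

*Step 3: a generating machine.* Let $\nu=0$, $z(0)=R$, and $q\ge0$ on $[0,T]$. The functions $z$ and $x_3$ solve the same scalar equation, so $\tilde z\ge0$. The right side of this equation is concave in $z$, so $\dot{\tilde z}\le a(t)\tilde z$. By (11),

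$$
0\le\tilde z(t)\le2R\Big(\frac{x_4(t)}{x_4(0)}\Big)^{\rho}e^{-\kappa t},\qquad 0\le t\le T.\tag{21}
$$

At $t=T$ this bound is smaller than (20), and hence at most $h/2$.

*Step 4: noise and discretization.* The horizon $T$ is now fixed. Change the initial condition within $[-R,R]$ by at most $\eta$, and the phasors by at most $\nu$. By Gronwall's inequality, $z$, $r^2-z^2$ and $D[z]$ change on $[0,T]$ by at most $C_T(\eta+\nu)$, uniformly over the trajectories considered.

The exact solution $z=x_3$ satisfies (17) with a uniform margin. So **P1** holds if $\mathcal Z$ is a fine enough grid and $\nu_0$ is small.

If a noisy solution starting in $\mathcal Z$ is admissible, then for small $\nu_0$ the noise-free solution from the same point satisfies (19). By Step 2, the noisy solution obeys $|\tilde z(T)|\le h/2+C_T\nu\le h$. Together with Step 1 this proves **P2**. Using Step 3 in place of Step 2 proves **P3**. ∎

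**Remark 6.** After time $T$ only one scalar equation is integrated. The worst-case grid $\mathcal Z$ can be very large, so **P3** is the form intended for practice. A machine that generates during the initial interval is tracked from then on through any fault, pole slip or power reversal compatible with Assumption 2. Implementing **P3** requires only $X'$, $X_q$, $T_{q0}'$, $R$ and $\epsilon$.

## VI. Higher Order Models

We now allow a stator resistance $R_s$ and several rotor circuits, in the standard unsaturated model without stator transients [13]. Let $X_q(s)$ be the operational reactance of the quadrature axis, and put $X_q'':=X_q(\infty)$. We redefine $x_3,x_4$ through

$$
\mathbf E:=\mathbf V+(R_s+jX_q'')\mathbf I=(x_4-jx_3)e^{jx_1},\qquad \mathbf I=(I_q-jI_d)e^{jx_1}.
$$

We keep the name flux for $x_4$, and the standing condition $0<r=|\mathbf E|\le R$. With the measured ratio $k+jg:=\mathbf I/\mathbf E$,

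$$
I_q=gx_3+kx_4,\qquad -I_d=gx_4-kx_3,\tag{22}
$$

and $kr^2$ is the air-gap power.

We use a classical fact from network synthesis. Let $H(s)=\sum_{i=0}^nh_i/(s+f_i)$, with $h_i>0$ and $0<f_0<\dots<f_n$. Since $H'<0$ on the real axis, $H$ has exactly one zero $-\mu_j$ between each two consecutive poles, and the residue of $1/H$ there is negative. Therefore

$$
\frac1{H(s)}=\alpha s+\frac1{H(0)}+\sum_{j=1}^n\frac{\gamma_js}{s+\mu_j},\qquad \alpha,\gamma_j>0,\quad f_0<\mu_1<\dots<\mu_n.\tag{23}
$$

The quadrature axis obeys $x_3=(X_q(s)-X_q'')[I_q]$. For a network of resistances and inductances this transfer function has the form of $H$. By (23), it has the minimal realization

$$
\alpha_q\dot x_3=I_q-\frac{x_3}{\ell_q}+\sum_{j=1}^{n_q}\gamma_{qj}(\eta_j-x_3),\qquad \dot\eta_j=\mu_{qj}(x_3-\eta_j),\tag{24}
$$

where $\ell_q:=X_q-X_q''$ and all constants are positive.

### A. Damper circuits on the direct axis

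Suppose that there is one quadrature-axis circuit, so that $n_q=0$, and that $X_d''=X_q''$. Let the direct axis have a field winding, with index $0$, and $n$ dampers in parallel branches. For $n=1$ this is the fifth order salient-pole model without subtransient saliency.

The flux linkages satisfy $\dot\psi_i=f_i(\psi_{ad}-\psi_i)$, with an additional term $bu_2$ for $i=0$. Here

$$
\psi_{ad}=x_4-X_{ad}''I_d,\qquad x_4=\sum_{i=0}^n\frac{h_i}{f_i}\psi_i,
$$

with positive constants [13]. We assume that the field is the slowest branch, and that $f_0<f_1<\dots<f_n$. Eliminating the $\psi_i$ gives

$$
\Big(\frac1{H(s)}-1\Big)[x_4]=-X_{ad}''I_d+\frac{bh_0/f_0}{(s+f_0)H(s)}[u_2].
$$

The last transfer function is positive at infinity. Its residue at $-\mu_j$ is also positive, because $(f_0-\mu_j)H'(-\mu_j)>0$. Using (23) and rescaling the constants, a linear change of state coordinates yields

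$$
\begin{aligned}
\alpha_d\dot x_4&=-I_d-\frac{x_4}{\ell_d}+\sum_{j=1}^n\gamma_j(\zeta_j-x_4)+\beta_0u_2,\\
\dot\zeta_j&=\mu_j(x_4-\zeta_j)+\beta_ju_2,
\end{aligned}\tag{25}
$$

where $\ell_d:=X_d-X_d''$ and all constants are positive. At an equilibrium with $x_4>0$ and $u_2\ge0$, every $\zeta_j$ is positive. Extending (3), put

$$
\rho:=\frac{\alpha_d}{\alpha_q},\qquad\lambda:=\frac1{\alpha_q}\Big(\frac1{\ell_q}-\frac1{\ell_d}\Big).
$$

**Proposition 3.** Let $X_d>X_q$. Consider two trajectories of this model with the same phasors, bounded nonnegative field voltages, and positive initial values of $x_4,\zeta_1,\dots,\zeta_n$. Suppose that one of the following holds:

(i) both fluxes stay above a positive constant;

(ii) the field voltages are equal, and $\rho>n+1$.

Then $|\bar x_1-x_1|+|\bar w-w|=O(e^{-\lambda t})$.

*Proof.* Define $d,m$ as in Section IV. Let $d_{\zeta j}$ and $m_{\zeta j}$ be the difference and the mean of the two values of $\zeta_j$. The $m_{\zeta j}$ are bounded, and they stay positive as long as $m_4>0$. On that interval, with $\sigma:=g-km_3/m_4$, equations (22), (24) and (25) give

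$$
\alpha_q\dot d_3=\Big(\sigma-\frac1{\ell_q}\Big)d_3,
$$

$$
\alpha_d\frac{\dot m_4}{m_4}\ge\sigma-\frac1{\ell_d}+\sum_j\gamma_j\Big(\frac{m_{\zeta j}}{m_4}-1\Big),\qquad
\frac{\dot m_{\zeta j}}{m_{\zeta j}}\ge\mu_j\Big(\frac{m_4}{m_{\zeta j}}-1\Big).
$$

Set $M:=m_4^\rho\prod_jm_{\zeta j}^{\gamma_j/(\alpha_q\mu_j)}$. Then

$$
\alpha_q\frac{\dot M}{M}\ge\sigma-\frac1{\ell_d}+\sum_j\gamma_j\Big(\frac{m_{\zeta j}}{m_4}+\frac{m_4}{m_{\zeta j}}-2\Big)\ge\sigma-\frac1{\ell_d}.\tag{26}
$$

So $e^{\lambda t}|d_3|/M$ is nonincreasing. By (8),

$$
|\bar x_1-x_1|+|d|\le C\,m_4^{\rho-1}e^{-\lambda t}\tag{27}
$$

for some constant $C$. This proves the claim in case (i), and in case (ii) if $m_4$ never vanishes.

Suppose that in case (ii) $m_4$ first vanishes at $t_1$. Since $m_4$ is Lipschitz, (27) gives $|d(t_1-\tau)|=O(\tau^{\rho-1})$ as $\tau\downarrow0$. The second equation of (25) then gives

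$$
d_{\zeta j}(t_1-\tau)=e^{\mu_j\tau}d_{\zeta j}(t_1)+O(\tau^\rho).
$$

Integrating the equation for $d_4$ over $[t_1-\tau,t_1]$, we find

$$
\int_0^\tau\sum_j\gamma_jd_{\zeta j}(t_1)e^{\mu_js}\,ds=O(\tau^{\rho-1})=o(\tau^n).
$$

Therefore $\sum_j\gamma_jd_{\zeta j}(t_1)\mu_j^i=0$ for $i=0,\dots,n-1$. The $\mu_j$ are distinct, so every $d_{\zeta j}(t_1)$ is zero. The difference of the electrical states solves a homogeneous linear equation and vanishes at $t_1$. It is thus identically zero. ∎

### B. Arbitrary rotors

For other rotors the signs alone may not suffice. To see this, consider the fourth order model with transient saliency $S:=X_q'-X_d'>0$, so that $X_q''=X_q'$ and $x_4=E_q'+SI_d$. For $k=0$ its equations become

$$
\begin{aligned}
T_{q0}'\dot x_3&=(\ell_qg-1)x_3,\\
T_{d0}'\dot E_q'&=\Big(\frac{(X_d-X_d')g}{1+Sg}-1\Big)E_q'+u_2,\qquad x_4=\frac{E_q'}{1+Sg}.
\end{aligned}
$$

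Choose a smooth periodic $g>-1/S$ with mean $1/\ell_q$, such that $g/(1+Sg)$ has negative mean. This is possible because the latter function tends to $-\infty$ as $g\downarrow-1/S$. For constant $u_2>0$ there is then a periodic solution with $x_3\ne0$ and $x_4>0$. With $\mathbf E=r$, the two trajectories $\mathrm{col}(\pm x_3,x_4)$ have the same phasors and the same field voltage, and they never approach each other.

A condition on the trajectory is therefore needed in general. For a generating machine we can identify it exactly. We allow any $n_q$, and assume nothing about the direct axis or the shaft.

Let $\chi:=\mathrm{col}(x_3,\eta_1,\dots,\eta_{n_q})$. If $x_4\ge\epsilon$, then (24) reads

$$
\dot\chi=B\chi+\frac{e_1}{\alpha_q}\big[g\chi_1+kN(r,\chi_1)\big],\tag{28}
$$

where $e_1$ is the first basis vector and $B$ has nonnegative off-diagonal entries. Let $\mathbf 1$ be the vector of ones, and let $v$ solve the linearization along the true trajectory,

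$$
\dot v=L(t)v,\qquad v(0)=\mathbf 1,\qquad L:=B-\frac{I_d}{\alpha_qx_4}e_1e_1^\top .\tag{29}
$$

For $k\ge0$, system (28) is cooperative and concave. The proof below uses the comparison argument that is standard for this class [12]. Vector inequalities are componentwise.

**Proposition 4.** Suppose that $x_4\ge\epsilon$, $r\le R$ and $k\ge0$ for all $t$, and that $|\chi_i(0)|\le R$ for all $i$.

**P1** The solution $\hat\chi$ of (28) with $\hat\chi(0)=R\mathbf 1$ satisfies

$$
0\le\hat\chi(t)-\chi(t)\le2R\,v(t).
$$

Thus, if $v\to0$, this observer recovers $\chi$, and also $x_1$ and $x_4$ through the output map of (16).

**P2** Suppose that $v\not\to0$. For every sufficiently small $h>0$ there is $c>0$ with the following property. For arbitrarily large $T$, there is a quadrature-axis trajectory $\bar\chi$ with positive flux and the same phasors on $[0,T]$ such that

$$
|\bar\chi-\chi|\le h\ \text{ on }[0,T],\qquad|\bar\chi(T)-\chi(T)|\ge c .
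$$

*Proof.* Let $\bar\chi$ be any solution of (28). Since $k\ge0$ and $N$ is concave,

$$
\frac{d}{dt}(\bar\chi-\chi)\le L\,(\bar\chi-\chi).
$$

The off-diagonal entries of $L$ are nonnegative, so its transition matrix $\Phi_L$ is nonnegative. Variation of constants gives

$$
\bar\chi(t)-\chi(t)\le\Phi_L(t,0)\big[\bar\chi(0)-\chi(0)\big].\tag{30}
$$

This proves the upper bound in **P1**. The error $\hat\chi-\chi$ also solves a linear equation whose matrix differs from $B$ only by a bounded difference quotient in the first diagonal entry. It therefore remains nonnegative.

For **P2**, take $h\le\epsilon^2/(8R)$. Within distance $h$ of $\chi$ the function $N$ equals the square root, so solutions of (28) there are quadrature-axis trajectories with the given phasors. Let $\chi^\theta$ be the solution starting at $\chi(0)-\theta\mathbf 1$, for small $\theta>0$. By (30),

$$
\chi-\chi^\theta\ge\theta v\ge0 .
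$$

If some $\chi^\theta$ stays within distance $h$ of $\chi$ forever, the claim follows from $v\not\to0$. Otherwise each $\chi^\theta$ first reaches distance $h$ at a finite time $T_\theta$. By Gronwall's inequality $T_\theta\to\infty$ as $\theta\downarrow0$, and the claim holds with $c=h$. ∎

**Remark 7.** An estimator that uses only the phasors and the quadrature-axis model cannot distinguish $\chi$ from $\bar\chi$ in **P2**. Hence, if any such estimator converges uniformly on some tube around the true trajectory, then $v\to0$, and the observer of **P1** converges from its fixed initialization. This is a nonlinear counterpart of the role of stable zeros in the theory of unknown input observers [11].

**Remark 8.** There are two simple cases in which $v$ decays exponentially.

First, consider the machines of Subsection VI-A with $X_d>X_q$, $u_2\ge0$ and $\zeta_j(0)>0$. Applying (26) to two equal trajectories gives $v(t)\le e^{-\lambda t}M(t)/M(0)$, where $M$ is bounded.

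Second, consider any rotor with $\inf_t(1+\ell_qI_d/x_4)>0$, which holds in particular if $I_d\ge0$. For small $c>0$, the vector $v_0:=\mathrm{col}(1,1+c,\dots,1+c)$ satisfies $Lv_0\le-c'v_0$ for some $c'>0$. It follows that $v(t)\le e^{-c't}v_0$.

## VII. Conclusion and Future Research

For the fourth order flux-decay model with $X_d\ge X_q$ and no transient saliency, the signs of the flux and of the field voltage can replace assumptions on signal richness, provided that $X_d>X_q$ or the field voltage is bounded away from zero. The reason is identity (7), in which the network signals cancel. With exact data, a measured field voltage and $\rho>1$, positive initial flux is enough. If the flux stays above a positive level, the inputs need not be measured and small noise is tolerated.

Three questions remain open. The first is to replace the grid search of Proposition 2 by a design of low order when the active power changes sign during initialization. The second is to determine which machines with two or more quadrature-axis circuits are detectable under the sign conditions alone. The third is to quantify how much negative field forcing can be tolerated, since (7) depends on the field voltages only through a weighted integral.
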